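# The best constants for the cyclic Kaczmarz algorithm under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen proved an estimate for the cyclic Kaczmarz algorithm with noisy data, in terms of the number $m$ of equations and a regularity constant $\mu$. Its rate is $m/(m+\mu^2)$, and its noise term depends on the iterates. This note finds the optimal form of that estimate. We determine exactly the worst error after one cycle. Over many cycles, for even $m$ and small $\mu$, the worst rate is about $1-16\mu^2/m$. Noise of norm $\delta$ leaves an error of at most about $\sqrt m\,\delta/(2\mu)$, in place of order $m^{3/2}\delta/\mu^2$. We obtain both best leading constants for every $m\ge3$ and every relaxation parameter. For even $m\ge4$ and $\mu\le1/20$, the largest spectral radius of an unrelaxed cycle is exactly $\cos^m(4\arcsin(\mu)/m)$.

*Key words and phrases.* Kaczmarz, noisy linear systems, relaxation method, alternating projections.

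## 1. Introduction

Let $Ax=b$ be a real system of $m$ equations in $d\ge2$ unknowns with a unique solution $x^*$. We scale the equations so that the rows $a_i$ of $A$ are unit vectors. With noisy data and a relaxation parameter $\alpha\in(0,2)$, the cyclic Kaczmarz algorithm [**10**] reads

$$x^{(k+1)}=x^{(k)}+\alpha\big(b_{i(k)}+\epsilon^{(k)}-\langle a_{i(k)},x^{(k)}\rangle\big)a_{i(k)},\qquad i(k)=(k \bmod m)+1. \tag{1.1}$$

We assume that the $m$ noise values in each cycle form a vector of Euclidean norm at most $\delta$. The noise is called *fixed* if this vector $\epsilon$ is the same in every cycle. The error after $n$ cycles is $e_n=x^{(nm)}-x^*$.

The symbol $\|\cdot\|$ denotes Euclidean and operator norms. For $v\in\mathbb R^m$ we also write $|v|_\infty=\max_i|v_i|$ and $|v|_2=\|v\|/\sqrt m$, and we put

$$\mu_p=\min_{\|x\|=1}|Ax|_p,\qquad p\in\{2,\infty\}.$$

Then $\mu=\mu_\infty$ is Mandel's constant [**14**], and $\mu_2=\sigma/\sqrt m$, where $\sigma$ is the smallest singular value of $A$. Throughout, $r=\arcsin\mu$ and $H_i=a_i^\perp$.

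For exact data, rates in terms of $\mu$ go back to Mandel [**14**] and to Iusem and De Pierro [**9**]. Spectral bounds were given by Oswald and Zhou [**16**], Sun and Ye [**18**], and recently Yu and Diakonikolas [**19**]. The work [**18**] also shows that a decrease of order only $\sigma^2/m^2$ per cycle can occur. Feshchenko [**6**] studied the best bound for one unrelaxed cycle in terms of the Friedrichs number, which here is a function of $m$ and $\sigma$.

For noisy data, the randomized algorithm has limiting root mean square error at most $\delta/\sigma$ [**15, 20**]. Noise propagation in the cyclic algorithm is studied in [**4, 7, 11**]; the limiting bound in [**11**] grows like the reciprocal of the decrease per cycle. The result closest to this note is Chen's [**2**, Theorem 3.2]. For $\alpha=1$ and fixed noise it has the form

$$\|e_{n+1}\|^2\le\frac{m}{m+\mu^2}\|e_n\|^2+\text{remainder}. \tag{1.2}$$

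The main part of the remainder is $2\sum_l|\epsilon_{i(l)}|\,\|x^{(l)}-x^*\|$, summed over the cycle. So (1.2) certifies progress only down to an error of order $m\sum_i|\epsilon_i|/\mu^2$, which is $m^{3/2}\delta/\mu^2$ for evenly spread noise.

Our results are expressed through

$$s=\frac{\alpha}{2-\alpha},\qquad C_\infty^2=\frac12+\Big(\frac{\lfloor m^2/4\rfloor}{m}-\frac12\Big)s^2,\qquad C_2^2=\frac{1+s^2\cot^2(\pi/m)}{m}. \tag{1.3}$$

Theorem 3.1 replaces (1.2) by the exact worst case for one cycle. The main result, Theorem 3.2, says that

$$\|e_n\|\le(1+o(1))\Big[\exp\Big(-(1-o(1))\frac{2s\mu_p^2}{C_p^2}\,n\Big)\|e_0\|+\frac{C_p}{\mu_p}\,\delta\Big]$$

as $\mu_p\to0$, uniformly in $m\ge3$, $d$, $\alpha$ and $n$. Neither constant can be improved for any such $m$ and $\alpha$. Theorem 3.3 makes the noise level explicit for all $\mu_p$ when the noise is fixed. The tools are collected in Section 2, and Section 4 gives the exact asymptotic rate for $\alpha=1$.

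## 2. Connection with closed polygons and projection methods

We write $\beta=1/(2s)$, so that $1/\alpha=\frac12+\beta$.

### 2.1. From exact data to noisy data

Let $T_i=I-\alpha a_ia_i^T$ and $T=T_m\cdots T_1$. Let $B$ be the matrix whose $i$th column is $\alpha T_m\cdots T_{i+1}a_i$. A cycle with noise vector $\epsilon$ sends the error $e$ to $Te+B\epsilon$. Since $T_iT_i^T=I-s^{-1}\alpha^2a_ia_i^T$, telescoping gives

$$BB^T=s(I-TT^T). \tag{2.1}$$

This is the usual energy identity of the algorithm; see for example [**13, 16**]. We have $\|T\|<1$, because $\|Tx\|=\|x\|$ forces $Ax=0$. The identity shows that the noise level is controlled by the inverse *square root* of the decrease per cycle.

**Lemma 2.1.** *If $0<\rho<1$ and $\|T^n\|\le K\rho^n$ for all $n\ge0$, then*

$$\|e_n\|\le K\Big(\rho^n\|e_0\|+\sqrt{s\,\frac{1+\rho}{1-\rho}}\;\delta\Big).$$

*Conversely, if $\lambda$ is a real eigenvalue of $T$, then some fixed noise gives $\lim_n\|e_n\|^2\ge s\frac{1+\lambda}{1-\lambda}\delta^2$.*

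**Proof.** Take a unit vector $v$ and put $N_l=\|(T^T)^lv\|^2\le K^2\rho^{2l}$. By (2.1),

$$|\langle v,e_n-T^ne_0\rangle|\le\delta\sum_{l\ge0}\|B^T(T^T)^lv\|=\delta\sqrt s\sum_{l\ge0}\sqrt{N_l-N_{l+1}}.$$

By the Cauchy–Schwarz inequality and summation by parts, the square of the last sum is at most

$$\frac1{1-\rho}\sum_{l\ge0}\rho^{-l}(N_l-N_{l+1})=\frac{1}{1-\rho}+\sum_{l\ge1}\rho^{-l}N_l\le K^2\,\frac{1+\rho}{1-\rho}.$$

For the converse, take a unit $v$ with $T^Tv=\lambda v$, and let $\epsilon=\delta B^Tv/\|B^Tv\|$. Then $e_n\to(I-T)^{-1}B\epsilon$. The inner product of this limit with $v$ is $\delta\sqrt{s(1-\lambda^2)}/(1-\lambda)$. □

For example, let $\alpha=1$ and let $L$ be the strictly lower triangular part of $AA^T$. Yu and Diakonikolas [**19**, Lemma 3] prove $\|T\|^2\le\|L\|^2/(\|L\|^2+\sigma^2)$. Lemma 2.1 turns this into $\limsup_n\|e_n\|\le(1+2\|L\|/\sigma)\delta$.

### 2.2. The radius of a closed polygon

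For a family $z=(z_1,\dots,z_m)$ of vectors, let

$$\|z\|^2=\sum_i\|z_i\|^2,\qquad R_p(z)=\min_o\big|(\|z_i-o\|)_i\big|_p.$$

Given steps $g_1,\dots,g_m$, put

$$\tau_i=\frac{i-1/2}{m},\qquad w_i=\sum_{l<i}g_l+\frac12g_i-\tau_i\sum_{l=1}^mg_l. \tag{2.2}$$

The $w_i$ are the midpoints of the edges of the closed polygon obtained by subtracting the mean from every step. The case $p=2$ of the next lemma is a form of the discrete Wirtinger inequality [**5**].

**Lemma 2.2.** *For all families $g$ and $f$,*

$$\text{(a)}\quad R_p(w+\beta g)\le C_p\beta\|g\|,\qquad\quad\text{(b)}\quad R_p(w+f)\le C_p\big(\beta^2\|g\|^2+\|f\|^2\big)^{1/2}.$$

*Equality holds in (a) for some nonzero scalar family $g$ with sum zero.*

**Proof.** Choosing $o$ one coordinate at a time shows that $R_p^2$ is at most the sum of its values on the coordinates. It therefore suffices to treat scalars.

For $p=\infty$ we then have $R_\infty(z)=\frac12\max_{i<j}|z_j-z_i|$. Fix $i<j$ and let $k=j-i$. Then $w_j-w_i=\sum_l\omega_lg_l$, where $\omega_l+k/m$ equals $1$ for $i<l<j$, equals $\frac12$ for $l\in\{i,j\}$, and is zero otherwise. Hence $\sum_l\omega_l=0$ and

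$$\sum_l\omega_l^2=\frac{k(m-k)}m-\frac12\le4C_\infty^2\beta^2-2\beta^2,$$

with equality for $k=\lfloor m/2\rfloor$. The Cauchy–Schwarz inequality now gives (b).

Since $\omega_i=\omega_j$, adding $\beta(g_j-g_i)$ increases the sum of the squared coefficients by exactly $2\beta^2$. This gives (a). Equality holds when $k=\lfloor m/2\rfloor$ and $g$ is the resulting coefficient vector.

For $p=2$, let $\bar g$ be the mean of $g$. Then $w_{i+1}-w_i=\frac12(g_i+g_{i+1})-\bar g$, with indices modulo $m$. So the discrete Fourier coefficients satisfy

$$\hat w(k)=-\tfrac{\mathrm i}{2}\cot(\pi k/m)\,\hat g(k),\qquad1\le k<m.$$

Now $mR_2(z)^2$ is the squared norm of $z$ after its mean is removed, and $\beta^2+\frac14\cot^2(\pi/m)=mC_2^2\beta^2$. Parseval's identity gives (a), with equality for $g_l=\cos(2\pi l/m)$. It also gives $\sqrt m\,R_2(w+f)\le\frac12\cot(\pi/m)\|g\|+\|f\|$, which implies (b). □

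**Lemma 2.3.** *If $v_i\in H_i$ for every $i$, then $\mu_p\min_i\|v_i\|\le R_p(v)$.*

**Proof.** We may assume $\min_i\|v_i\|=1$. Projection onto the unit ball does not increase $R_p$, so we may also assume that every $v_i$ is a unit vector. Let $o$ be an optimal center, and let $u$ be a unit vector with $o\in\mathbb Ru$. Then

$$|\langle a_i,u\rangle|\le\operatorname{dist}(u,\mathbb Rv_i)=\operatorname{dist}(v_i,\mathbb Ru)\le\|v_i-o\|.$$

Thus $\mu_p\le|Au|_p\le R_p(v)$. □

### 2.3. Projection onto convex sets

The path of one cycle need not be closed. We close it by interpolating between two consecutive cycles. This uses only convexity, so the next result also covers the relaxation method for linear inequalities [**14**].

**Proposition 2.4.** *Let $m\ge3$, and let $Q_1,\dots,Q_m\subset\mathbb R^d$ be closed convex sets with intersection $Q\ne\emptyset$. Suppose that $0<\nu\le1$ and*

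$$\big|(\operatorname{dist}(x,Q_i))_i\big|_p\ge\nu\operatorname{dist}(x,Q)\quad\text{for all }x.$$

*Let $y_n$ be the point reached after $n$ cycles of the steps $x\mapsto x+\alpha(P_{Q_i}x-x)$. Then*

$$\operatorname{dist}(y_n,Q)^2\le(1+121\sqrt\nu)\,e^{\sqrt\nu}\,e^{-2\gamma n}\operatorname{dist}(y_0,Q)^2,\qquad\gamma=\frac{2s\nu^2}{(1+817\nu)C_p^2}.$$

**Proof.** For $m\ge3$, formula (1.3) gives

$$C_\infty^2\beta^2\ge\frac m{72}+\frac{\beta^2}2,\qquad C_2^2\beta^2\ge\frac m{108}+\frac{\beta^2}m.$$

By the Cauchy–Schwarz inequality, every family $f$ therefore satisfies

$$\Big|\Big(\sum_l\|f_l\|+\beta\|f_i\|\Big)_i\Big|_p\le11\,C_p\beta\|f\|. \tag{2.3}$$

Write $D_n=\operatorname{dist}(y_n,Q)$ and $\Delta_n=y_{n+1}-y_n$. Let $g$ and $g'$ be the steps of the cycles that start at $y_n$ and $y_{n+1}$. Put

$$U=C_p\beta\|g\|,\qquad U'=C_p\beta\|g'-g\|.$$

The map $I-P_{Q_i}$ is firmly nonexpansive. Hence, if the $i$th step moves $x$ by $h$ and $x'$ by $h'$, then

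$$\|(x+h)-(x'+h')\|^2\le\|x-x'\|^2-s^{-1}\|h-h'\|^2.$$

We sum this over a cycle, comparing $y_n$ first with $P_Qy_n$ and then with $y_{n+1}$. The results are

$$D_n^2-D_{n+1}^2\ge\frac{4s}{C_p^2}U^2,\qquad\|\Delta_n\|^2-\|\Delta_{n+1}\|^2\ge\frac{4s}{C_p^2}U'^2. \tag{2.4}$$

The projection onto $Q_i$ computed during the first cycle is

$$v_i=y_n+\sum_{l<i}g_l+\Big(\frac12+\beta\Big)g_i.$$

Let $v_i'$ be the corresponding point of the second cycle. With $w$ as in (2.2), define

$$z_i=v_i+(1-\tau_i)\Delta_n=y_{n+1}+w_i+\beta g_i.$$

The point $\tau_iv_i+(1-\tau_i)v_i'$ lies in $Q_i$ and differs from $z_i$ by

$$(1-\tau_i)\Big(\sum_{l<i}(g_l'-g_l)+\Big(\frac12+\beta\Big)(g_i'-g_i)\Big).$$

So (2.3) gives $|(\operatorname{dist}(z_i,Q_i))_i|_p\le11U'$. By Lemma 2.2(a), there is a point $o$ with $|(\|z_i-o\|)_i|_p\le U$. Therefore $\nu\operatorname{dist}(o,Q)\le U+11U'$.

The coefficients of the $g_l$ in $w_i$ lie in $[-1,1]$, so (2.3) also gives $\|o-y_{n+1}\|\le12U$ and $\|\Delta_n\|\le11U$. Altogether,

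$$\nu D_n\le(1+23\nu)U+11U'.$$

Now let $V_n=D_n^2+\|\Delta_n\|^2/\nu$. By the Cauchy–Schwarz inequality and (2.4),

$$\nu^2V_n\le\big((1+23\nu)^2+242\nu\big)\Big(U^2+\frac{U'^2}\nu\Big)\le(1+817\nu)\frac{C_p^2}{4s}(V_n-V_{n+1}).$$

Thus $V_{n+1}\le e^{-2\gamma}V_n$.

It remains to compare $V$ with $D_0^2$. By (2.4) and $\|\Delta_n\|\le11U$, the sequence $\|\Delta_n\|^2$ is nonincreasing and has sum at most $121C_p^2D_0^2/(4s)$. For $l=\lfloor C_p^2\nu^{-3/2}/(4s)\rfloor$ we obtain

$$V_l\le(1+121\sqrt\nu)D_0^2,\qquad2\gamma l\le\sqrt\nu.$$

The claim follows from $D_n^2\le e^{-2\gamma(n-l)}V_l$ if $n\ge l$, and from $D_n\le D_0$ if $n<l$. □

## 3. Sharp convergence rates under noise

### 3.1. Summary of the rates

Table 1 lists the relative decrease of the squared error per cycle. The last two rows give the leading terms as $\mu_p\to0$, and all their entries are best possible. The row $p=\infty$ is written for even $m$.

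| | general $\alpha$ | $\alpha=1$ | optimal $\alpha$ |
|---|---|---|---|
| Mandel [**14**] | $\dfrac{\alpha(2-\alpha)\mu^2}{1+(m-1)\alpha^2}$ | $\dfrac{\mu^2}{m}$ | $\dfrac{2\mu^2}{1+\sqrt{4m-3}}$ |
| Chen [**2**] | not treated | $\dfrac{\mu^2}{m+\mu^2}$ | not treated |
| Theorem 3.2, $p=\infty$ | $\dfrac{16\alpha(2-\alpha)\mu^2}{8(1-\alpha)+m\alpha^2}$ | $\dfrac{16\mu^2}{m}$ | $\dfrac{4\sqrt2\,\mu^2}{\sqrt{m-2}}$ |
| Theorem 3.2, $p=2$ | $\dfrac{4s\sigma^2}{1+s^2\cot^2(\pi/m)}$ | $4\sigma^2\sin^2\dfrac\pi m$ | $2\sigma^2\tan\dfrac\pi m$ |

**Table 1.** Decrease per cycle for the cyclic Kaczmarz algorithm.

All our extremal examples consist of lines in the plane. If $G$ is the largest angular gap between neighboring lines, then $\mu=\cos(G/2)$. Restricting an arbitrary system to a plane shows that $\mu\le\cos(\pi/2m)$ always holds.

### 3.2. The exact estimate for one cycle

**Theorem 3.1.** *Let $\alpha=1$ and $\rho=\cos^{m-1}\frac{2r}{m-1}$. Then*

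$$\|e_{n+1}\|\le\max_{0\le t\le\rho}\Big(t\,\|e_n\|+\sqrt{1-t^2}\,\delta\Big). \tag{3.1}$$

*Equality occurs for every $m\ge2$, every $0<\mu\le\cos(\pi/2m)$, and all values of $\|e_n\|$ and $\delta$. In particular,*

$$\|e_{n+1}\|^2\le e^{-2\mu^2/(m-1)}\|e_n\|^2+2\delta^2,\qquad\|e_n\|^2\le\rho^n\|e_0\|^2+\frac{m\delta^2}{\mu^2}. \tag{3.2}$$

**Proof.** We first show that $\|T\|\le\rho$. Let $z_i=T_i\cdots T_1z_0$ with $z_m\ne0$. Let $\theta_i\in[0,\pi/2)$ be the angle between $z_{i-1}$ and $z_i$, so that $\|z_i\|=\|z_{i-1}\|\cos\theta_i$.

Join the points $z_i/\|z_i\|\in H_i$, $1\le i\le m$, by arcs of great circles. This path has length $\ell=\theta_2+\dots+\theta_m$. If $\ell<2r$, its midpoint would be within distance $\sin(\ell/2)<\mu$ of every $H_i$, which is impossible. So $\ell\ge2r$, and the concavity of $\log\cos$ gives $\prod_{i\ge2}\cos\theta_i\le\rho$.

For a unit vector $v$, put $t=\|T^Tv\|\le\rho$. By (2.1) we have $\|B^Tv\|=\sqrt{1-t^2}$. Now (3.1) follows from

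$$\langle v,e_{n+1}\rangle=\langle T^Tv,e_n\rangle+\langle B^Tv,\epsilon\rangle.$$

For equality, take the lines at angles $2r(i-1)/(m-1)$. Their largest gap is $\pi-2r$, so their constant is $\mu$. Here $T$ has singular values $\rho$ and $0$, so $\|T^Tv\|$ takes every value in $[0,\rho]$. Choose $v$ to give the maximizing $t$, and align $e_n$ and $\epsilon$ with $T^Tv$ and $B^Tv$.

Finally, the Cauchy–Schwarz inequality bounds the square of the right side of (3.1) by $\rho\|e_n\|^2+(1+\rho)\delta^2$. Both parts of (3.2) follow, since $\rho\le e^{-2\mu^2/(m-1)}$ and

$$\frac{1+\rho}{1-\rho}\le\coth\frac{\mu^2}{m-1}\le1+\frac{m-1}{\mu^2}\le\frac m{\mu^2}.\qquad\square$$

A cyclic shift of the rows does not change $\mu$. For fixed noise, the theorem therefore compares $x^{(k+m)}$ with $x^{(k)}$ for every $k$, as in [**2**].

### 3.3. The estimate for many cycles

The worst case of Theorem 3.1 cannot be repeated in every cycle when $\mu$ is small, because the iterates must also travel back from $H_m$ to $H_1$. This leads to better constants.

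**Theorem 3.2.** *There is an absolute constant $c$ such that, for all $m\ge3$, $\alpha\in(0,2)$, $p\in\{2,\infty\}$ and $n\ge0$, the iterates of (1.1) satisfy*

$$\|e_n\|\le(1+c\sqrt{\mu_p})\left[\exp\Big(-\frac{2s\mu_p^2\,n}{(1+c\mu_p)C_p^2}\Big)\|e_0\|+\frac{C_p}{\mu_p}\,\delta\right]. \tag{3.3}$$

*Conversely, for all such $m$, $\alpha$ and $p$, there are systems in $\mathbb R^2$ with $\mu_p\to0$ for which*

- *$T$ has the eigenvalue $1-(1+o(1))\,2s\mu_p^2/C_p^2$, and*
- *some fixed noise gives $\lim_n\|e_n\|\ge(1-o(1))\,C_p\delta/\mu_p$.*

**Proof.** Apply Proposition 2.4 with $Q_i=H_i$ and $\nu=\mu_p$. It gives $\|T^n\|\le Ke^{-\gamma n}$ with $K=1+O(\sqrt{\mu_p})$. Formula (1.3) gives $s\le3C_p^2$, and so

$$s\,\frac{1+e^{-\gamma}}{1-e^{-\gamma}}\le\frac{2s}\gamma+s\le(1+820\mu_p)\frac{C_p^2}{\mu_p^2}.$$

Lemma 2.1 now yields (3.3).

For the converse, take the scalar family $g$ with sum zero that is extremal in Lemma 2.2(a), and put $h=w+\beta g$. For small $\varepsilon>0$, let $a_i=(-\sin\varepsilon h_i,\cos\varepsilon h_i)$. Then

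$$\mu_p=\min_\phi\big|(\sin(\phi-\varepsilon h_i))_i\big|_p=(1+o(1))\,\varepsilon R_p(h)=(1+o(1))\,\varepsilon C_p\beta\|g\|.$$

At $\varepsilon=0$ we have $T=\operatorname{diag}(1,(1-\alpha)^m)$, and the eigenvalue $1$ is simple. So $T$ has a real eigenvalue $\lambda\to1$ with an eigenvector $(1,\varepsilon\xi_0+O(\varepsilon^2))$.

Along the cycle that starts at this vector, the iterates are $(1,\varepsilon\xi_i)+O(\varepsilon^2)$, where

$$\xi_i=\xi_{i-1}+\alpha(h_i-\xi_{i-1}),\qquad\xi_m=\xi_0.$$

These equations have a unique solution because $|1-\alpha|<1$. By the choice of $h$, it is $\xi_i=g_1+\dots+g_i$.

The $i$th step thus has length $\varepsilon|g_i|+O(\varepsilon^2)$. Each step lowers the squared norm by $s^{-1}$ times its squared length. Therefore

$$1-\lambda^2=(1+o(1))\frac{\varepsilon^2\|g\|^2}{s}=(1+o(1))\frac{4s\mu_p^2}{C_p^2}.$$

This proves the first claim. The second follows from the converse part of Lemma 2.1. □

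The leading rate for $p=\infty$ is best when $C_\infty=1$, which for even $m$ means $s=\sqrt{2/(m-2)}$. The noise level is then $(1+o(1))\delta/\mu$, independently of $m$. For $p=2$ the best choice is $s=\tan(\pi/m)$, with noise level $(1+o(1))\sqrt2\,\delta/\sigma$.

No method can improve either level by more than a factor $\sqrt2$ in the worst case. Indeed, let $u$ be a unit vector with $\|Au\|=\sigma$. Both $\delta u/\sigma$ and $-\delta u/\sigma$ are compatible with the noisy data $0$, so an error of $\delta/\sigma$ is unavoidable. Moreover, $\sigma=\sqrt2\mu$ for the lines at angles $r,-r,0,\dots,0$ with $r\le\pi/4$.

### 3.4. Fixed noise

We have not optimized the constant $c$ in (3.3). For fixed noise, which is the setting of [**2**], the noise level has an explicit bound for all $\mu_p$.

**Theorem 3.3.** *For fixed noise, $m\ge2$, $\alpha\in(0,2)$ and $p\in\{2,\infty\}$,*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^2\le\Big(\frac{C_p^2}{\mu_p^2}+\max\{1,s^2\}\Big)\delta^2.$$

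**Proof.** Translate so that $x^*=0$. Since $\|T\|<1$, the iterates approach a periodic orbit $x_0,\dots,x_m=x_0$. Write

$$x_i=x_{i-1}+t_ia_i,\qquad\eta_i=\tfrac12\langle a_i,x_{i-1}+x_i\rangle.$$

Then (1.1) becomes $\epsilon_i=\eta_i+\beta t_i$. Also $\|x_i\|^2-\|x_{i-1}\|^2=2t_i\eta_i$, so $\sum_it_i\eta_i=0$. It follows that

$$\|\eta\|^2+\beta^2\|t\|^2\le\delta^2. \tag{3.4}$$

The point $v_i=\frac12(x_{i-1}+x_i)-\eta_ia_i$ lies in $H_i$. Lemma 2.2(b), with $g_i=t_ia_i$ and $f_i=-\eta_ia_i$, gives $R_p(v)\le C_p\delta$. By Lemma 2.3, $\min_j\|v_j\|\le C_p\delta/\mu_p$.

Fix $j$. Any vertex $x_k$ is joined to $x_j$ and to $x_{j-1}$ by two arcs of the orbit, which together use each edge except the $j$th once. Hence

$$\begin{aligned}\|x_k\|^2&\le\tfrac12\big(\|x_{j-1}\|^2+\|x_j\|^2\big)+\sum_{l\ne j}|t_l\eta_l|\\&=\|v_j\|^2+\eta_j^2+\tfrac14t_j^2+\sum_{l\ne j}|t_l\eta_l|\le\|v_j\|^2+\|\eta\|^2+\tfrac14\|t\|^2.\end{aligned}\tag{3.5}$$

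By (3.4), the last two terms total at most $\max\{1,s^2\}\delta^2$. □

## 4. Connection with the method of alternating projections

For two subspaces, the exact rate of alternating projections is given by Kayalar and Weinert [**12**]. For several subspaces, Badea, Grivaux and Müller [**1**] call $\mu$ the *inclination* and relate it to the rate. In this section $\alpha=1$, and we find the exact dependence on $\mu$. The use of the numerical range for products of projections goes back to [**3**].

We need a covering lemma. Its first two cases are classical, and the proof follows the bisection argument of [**8**].

**Lemma 4.1.** *A closed curve of length $\ell$ lies in a ball of radius $\ell/4$ in each of these spaces:*

1. *Euclidean space;*
2. *the unit sphere with the angular metric, if $\ell<2\pi$;*
3. *real or complex projective space with the metric $\arccos|\langle z,z'\rangle|$, if $\ell<\pi$.*

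**Proof.** Let $q$ and $q'$ cut the curve into two arcs of equal length, and let $\psi\le\ell/2$ be their distance. Let a point $z$ of the curve have distances $\phi$ and $\phi'$ from them. Then $\phi+\phi'\le\ell/2$ and $|\phi-\phi'|\le\psi$.

In the first case, the center $(q+q')/2$ works. In the second, take $o=(q+q')/\|q+q'\|$. Then

$$\langle z,o\rangle=\frac{\cos\phi+\cos\phi'}{2\cos(\psi/2)}\ge\cos\frac{\phi+\phi'}2\ge\cos\frac\ell4.$$

In the third, choose unit representatives with $\langle q,q'\rangle=\cos\psi>0$, and define $o$ in the same way. The operator $qq^*+q'q'^*$ has the eigenvalue $1+\cos\psi$ at $o$, and it is at most $1-\cos\psi$ on $o^\perp$. Therefore

$$1+\big(2|\langle z,o\rangle|^2-1\big)\cos\psi\ge\cos^2\phi+\cos^2\phi'=1+\cos(\phi+\phi')\cos(\phi-\phi').$$

The right side is at least $1+\cos(\ell/2)\cos\psi$, which gives $|\langle z,o\rangle|\ge\cos(\ell/4)$. □

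**Theorem 4.2.** *Let $\alpha=1$, $0<\mu\le1/\sqrt2$ and $\lambda_*=\cos^m(4r/m)$.*

*(a) Suppose that closed subspaces $M_1,\dots,M_m$ of a complex Hilbert space satisfy $\max_i\operatorname{dist}(x,M_i)\ge\mu\|x\|$ for all $x$. Then $\|(P_{M_m}\cdots P_{M_1})^n\|\le2\lambda_*^{\,n-1}$ for all $n\ge1$.*

*(b) For a real system with constant $\mu\le1/20$, the spectral radius of $T$ is at most $\lambda_*$.*

*(c) For a real system with constant $\mu$ and fixed noise, $\limsup_k\|x^{(k)}-x^*\|^2\le\big(\frac m{4r^2}+1\big)\delta^2$.*

*For every even $m\ge4$ there is a planar system, with constant $\mu$ over both $\mathbb R$ and $\mathbb C$, for which $T$ has the eigenvalue $\lambda_*$ and some fixed noise gives $\lim_n\|e_n\|^2\ge\big(\frac m{4r^2}-1\big)\delta^2$.*

**Proof.** (a) Let $S$ be the restriction of $P_{M_m}\cdots P_{M_1}$ to $M_m$. Take a unit vector $y\in M_m$ with $\langle Sy,y\rangle\ne0$. For $1\le i<m$, let $z_i$ be the normalization of $P_{M_i}\cdots P_{M_1}y$, and put $z_0=z_m=y$. Then

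$$|\langle Sy,y\rangle|=\prod_{i=1}^m|\langle z_{i-1},z_i\rangle|.$$

The $z_i$ are the vertices of a closed projective polygon that meets every $M_i$. If its length were less than $4r$, Lemma 4.1 would give a unit vector at distance less than $\mu$ from every $M_i$. So the length is at least $4r$, and the product is at most $\lambda_*$ by the concavity of $\log\cos$.

The numerical radius of $S$ is thus at most $\lambda_*$. Berger's power inequality [**17**] says that the numerical radius of $S^k$ is at most the $k$th power of that of $S$. A norm is at most twice the numerical radius, so $\|S^{n-1}\|\le2\lambda_*^{n-1}$. This implies (a).

(b) This does not follow from (a), because the constant of a real system can be smaller over $\mathbb C$. For a nonzero real eigenvalue, however, the polygon argument applies to a real eigenvector.

Let $\zeta$ be a nonreal eigenvalue, with real invariant plane $\Pi_0$. The spaces $\Pi_i=T_i\Pi_{i-1}\subset H_i$ are planes, and $\Pi_m=\Pi_0$. Choose an orthonormal basis $h_i,f_i$ of $\Pi_{i-1}$ with $h_i\in H_i$. Then $T_ih_i=h_i$ and $T_if_i=f_i'\cos\theta_i$, where $f_i'\perp h_i$ is a unit vector at angle $\theta_i$ from $f_i$. Comparing areas gives

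$$|\zeta|^2=\prod_i\cos\theta_i.$$

Put $\ell=\sum_i\theta_i$. If $\ell\ge4\sqrt2\,r$, then $|\zeta|^2\le\cos^m(4\sqrt2\,r/m)\le\lambda_*^2$, because $-\theta^{-2}\log\cos\theta$ is increasing.

Suppose instead that $\ell<4\sqrt2\,r$, so that $\kappa=\ell/2<0.142$. Let $G_i$ be the orthogonal projection onto $\Pi_i$. The difference $G_i-G_{i-1}=f_i'f_i'^T-f_if_i^T$ has norm $\sin\theta_i$ and annihilates $h_i$. Going around the shorter way gives $\|G_i-G_0\|\le\kappa$. Hence $\|G_0h_i\|^2\ge1-\kappa^2$, and $\|G_iu\|^2\ge1-\kappa^2$ for every unit vector $u\in\Pi_0$.

If such a $u$ makes the angle $\phi$ with $G_0h_i$, then

$$\|(G_i-G_{i-1})u\|\le\theta_i\sqrt{1-\langle u,h_i\rangle^2}\le\theta_i\sqrt{\sin^2\phi+\kappa^2\cos^2\phi}.$$

The mean of the last square root over $\phi$ is convex in $\kappa$. It equals $2/\pi$ at $\kappa=0$ and $1$ at $\kappa=1$, so here it is less than $0.69$. For some $u$, the closed polygon with vertices $G_iu\in H_i$ therefore has length at most $0.69\,\ell$. Lemmas 2.3 and 4.1 give

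$$0.98\,r<\mu\sqrt{1-\kappa^2}\le\frac{0.69\,\ell}4<0.98\,r,$$

a contradiction.

(c) We use the notation from the proof of Theorem 3.3, with $\beta=\frac12$. Put $R=\min_i\|v_i\|$. By (3.5), it suffices to prove $R\le\sqrt m\,\delta/(2r)$, and we may assume $R>0$.

Consider the closed polygon $x_0,v_1,x_1,\dots,v_m,x_m$. Its two edges at $v_i$ are orthogonal to $v_i$, so all its points have norm at least $R$. By (3.4), its length is

$$\sum_i\big(|\eta_i-t_i/2|+|\eta_i+t_i/2|\big)\le2\sqrt m\,\delta.$$

Its radial projection to the unit sphere has length at most $2\sqrt m\,\delta/R$ and meets every $H_i$. By Lemma 4.1, this length is at least $4r$, as required.

For the last statement, let $\theta=4r/m$ and take the lines at angles $\theta\min\{i,m-i\}$. Their largest gap is $\pi-2r$, so their real constant is $\mu$. The two extreme rows satisfy $\|a_m^Tx\|^2+\|a_{m/2}^Tx\|^2\ge2\mu^2\|x\|^2$ for complex $x$, so the complex constant is $\mu$ too.

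Consecutive lines meet at the angle $\theta$, so $T$ acts on $H_m$ as multiplication by $\lambda_*$. Finally,

$$\frac{1+\lambda_*}{1-\lambda_*}\ge\frac{2}{-m\log\cos\theta}\ge\frac4m\cot^2\theta\ge\frac4m\Big(\frac1{\theta^2}-1\Big)\ge\frac m{4r^2}-1,$$

and Lemma 2.1 supplies the noise. □

For odd $m$, and for real systems with $\mu>1/20$, we have not determined the exact worst spectral radius. Its leading term as $\mu\to0$ is given for every $m\ge3$ by Theorem 3.2.
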